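# Closed-Loop Robust Pricing and the Price of Correlation

Claude

*Autonomous unpublished manuscript*

A firm sells a fixed inventory over $T$ periods, with salvage values and overbooking fees. Its demand curves are known, but they are perturbed by bounded shocks that may be correlated in any way. Cohen, Lobel and Perakis (2018) posed the MaxMin, MinMax Regret and MaxMin Ratio versions of this problem and approximated them by sampling within a parametric class of policies. We optimize over all closed-loop policies. Suppose that demand is smooth and convex, optimal prices are unique and interior, and hindsight markups are positive. Then a fixed markup over an adaptive bid price earns any chosen tangent plane of the hindsight revenue, up to $O(\sqrt T)$, on every demand path. For additive shocks in a rectangular uncertainty set, such a policy solves each of the three problems up to $O(\sqrt T)$ in revenue. The optimal values come from a convex program, and independent shocks are the worst case to the same accuracy. For one product with stationary demand, binding inventory and a second-order regularity condition, we determine the order of the remaining term in the minimax regret. It is $\log T$ if demand has positive curvature, $T^{1/3}$ if demand is linear, and $T$ if demand has negative curvature. Under independence it is $\log T$ in all three cases.

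*Key words:* dynamic pricing; robust optimization; minimax regret; correlated demand

## 1. Introduction

A retailer who observes a strong first week does not know whether it will be repeated or reversed. Classical revenue management avoids this difficulty by assuming that demand shocks are independent across periods. Robust pricing drops the assumption and asks for a policy that performs well on every path in an uncertainty set. The firm should then be allowed to react to its sales, and it should be judged by a criterion less pessimistic than worst-case revenue.

Cohen et al. (2018) formulated the problem with both features. They compared the firm's revenue to the best revenue in hindsight, and let prices depend on past shocks. Because the resulting problem is not convex in the shocks, they fixed a parametric class of policies and optimized over sampled paths. Their guarantees relate the sampled solution to the best policy in that class. They do not say how good the class is, what an optimal closed-loop policy looks like, or how much the firm loses by giving up independence. This study answers these questions for long selling seasons.

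### 1.1. Contributions

Our first contribution is a solution of the closed-loop problem up to $O(\sqrt T)$, for any number of products and resources and for time-varying demand. We assume smooth convex demand, unique interior optimal prices, and positive hindsight markups. We show that the hindsight revenue is a convex function of the shocks, and that each of its tangent planes can be earned online on every path (Theorem 1). This solves the MaxMin problem for every convex uncertainty set. For additive shocks in a rectangular set, a convex program selects the tangent plane that solves the regret problem or the ratio problem (Theorem 2). The matching lower bound uses independent shocks.

Our second contribution is a set of sharp rates for the regret of one stationary product with additive shocks and binding inventory (Theorem 3). The minimax regret exceeds its value under the worst independent shocks by $O(\log T)$, $\Theta(T^{1/3})$ or $\Theta(T)$, according to whether the curvature of demand is positive, zero or negative. Convexity of demand appears in Cohen et al. (2018) as a technical condition. In this setting it decides whether correlation matters to first order.

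We also show that, for linear demand in the same setting, every policy in the class used in their experiments has a regret that exceeds the optimum by order $T$. Our error terms are informative only for long seasons. For two or three periods, sampling remains the appropriate tool.

### 1.2. Literature Review

With independent demand, the deterministic relaxation bounds the expected revenue and can be attained up to $O(\sqrt T)$ (Gallego and van Ryzin 1994, 1997). Re-solving reduces the loss to $O(\log T)$ (Jasin 2014), and a logarithmic gap to the relaxation is unavoidable (Wang and Wang 2022). The part of Theorem 3 that concerns independent shocks adapts these results and serves as a baseline.

In robust pricing, Adida and Perakis (2006) study open-loop policies, Lim and Shanthikumar (2007) use relative entropy, and Chen and Chen (2018) apply dynamic programming to a two-product MaxMin problem. Ball and Queyranne (2009) and Perakis and Roels (2010) use ratio and regret criteria to control bookings at given fares. Bertsimas et al. (2010) prove that affine policies are optimal for a class of one-dimensional robust problems. That class excludes pricing, where the control multiplies the shock. We are not aware of an earlier determination, even to first order, of the closed-loop regret or ratio in the model of Cohen et al. (2018).

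Our bid prices follow online gradient descent (Zinkevich 2003), as in Balseiro et al. (2023). Jiang et al. (2025) use this method to track a deterministic plan under independent nonstationary demand. With adversarial inputs, general resource-constrained problems admit no sublinear regret, even against a fixed benchmark (Immorlica et al. 2022). The closest conceptual precedent is Mannor et al. (2009). They show that in a repeated game with average constraints, the convex hull of the best-response reward is attainable although that reward itself may not be. The new observation here is that convex demand makes the hindsight revenue convex already, and that holding markups fixed exploits this path by path.

Our lower bounds use martingale multipliers, in the spirit of Brown et al. (2010). We borrow the term *price of correlation* from Agrawal et al. (2012), who define it as a ratio in static problems.

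#### 1.2.1. Structure of the Paper.
Section 2 presents the model and the policy. Section 3 solves the three robust problems. Section 4 gives the sharp rates, and section 5 concludes. All proofs are in the Appendix.

## 2. Model

We begin with the per-period data used by Cohen et al. (2018), but with a long season. Demand is $200-0.5p_t+\delta_t$ with $|\delta_t|\le15$. The inventory is $60T$, the salvage value is $10$, and the overbooking fee is $1000$. Without shocks, the optimal price is $280$. Consider the rule

$$p_1=280,\qquad p_{t+1}=p_t+\eta\,(\text{sales}_t-60),\tag{1}$$

where $\eta\le2$ is of order $1/\sqrt T$. Its prices stay in $[250,310]$. By Theorem 1 below, it earns at least

$$16{,}800\,T+120\textstyle\sum_t\delta_t-O(\sqrt T)$$

on every path. The hindsight revenue never exceeds the first two terms by more than $112.5\,T$. A regret of $112.5\,T$ is unavoidable even with unlimited inventory, because each price is set before its shock is seen. Thus, to first order, neither the inventory constraint nor correlation adds to the regret. We next describe a general model in which such a result holds.

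### 2.1. Model Definition

There are $n$ products and $k$ resources, with a consumption matrix $A\in\mathbb R_+^{k\times n}$ and capacities $C\in\mathbb R^k$. In period $t$, the firm posts prices $p_t\in(0,\infty)^n$. A shock $\delta_t$ is then revealed, and demand is $\tilde d_t(p_t,\delta_t)\in\mathbb R^n$. Shocks are *additive* if $\tilde d_t(p,\delta_t)=d_t(p)+\delta_t$.

Each $\delta_t$ lies in a compact subset $U_t$ of a Euclidean space. The path $\delta$ lies in a compact set $U\subseteq\prod_tU_t$, which is *rectangular* if equality holds. We write $K_t=\operatorname{conv}U_t$ and $K=\prod_tK_t$.

Resource $i$ has salvage value $v_i\ge0$ and overbooking fee $o_i>v_i$. With $\Lambda=\prod_i[v_i,o_i]$, a terminal inventory $x$ is worth $w(x)=\min_{\lambda\in\Lambda}\lambda\cdot x$. The revenue is

$$\Pi(p,\delta)=\sum_{t=1}^Tp_t\cdot\tilde d_t(p_t,\delta_t)+w\Big(C-\sum_{t=1}^TA\tilde d_t(p_t,\delta_t)\Big),\tag{2}$$

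and the hindsight revenue is $\Pi^*(\delta)=\sup_p\Pi(p,\delta)$.

A *policy* chooses $p_t$ as any measurable function of $\delta_1,\dots,\delta_{t-1}$.¹ We write $\Pi$ for its revenue. For $\gamma\in[0,1]$, its *loss* is $\gamma\Pi^*(\delta)-\Pi$, and we define

$$V(\gamma)=\inf_{\text{policies}}\ \sup_{\delta\in U}\ \{\gamma\Pi^*(\delta)-\Pi\}.\tag{3}$$

The MaxMin revenue is $-V(0)$, and the MinMax Regret is $V(1)$. When $\Pi^*>0$, a policy guarantees the ratio $\gamma$ exactly when its loss is never positive.

For a bid price $\lambda\in\Lambda$, let

$$\pi_t(\lambda,\delta_t)=\sup_p\,(p-A^\top\lambda)\cdot\tilde d_t(p,\delta_t),\qquad D(\lambda,\delta)=\lambda\cdot C+\sum_t\pi_t(\lambda,\delta_t).\tag{4}$$

**ASSUMPTION 1.** *Each $\tilde d_t$ is continuously differentiable. For every $(\lambda,\delta_t)\in\Lambda\times K_t$, the supremum in (4) is attained at a unique price $\hat p_t(\lambda,\delta_t)\in(0,\infty)^n$, which is continuous in $(\lambda,\delta_t)$.*

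**LEMMA 1.** *Under Assumption 1, $\pi_t$ is continuously differentiable and is convex in $\lambda$. Its gradients are $\nabla_\lambda\pi_t=-A\tilde d_t$ and $\nabla_\delta\pi_t=(\partial_\delta\tilde d_t)^\top(\hat p_t-A^\top\lambda)$, evaluated at $\hat p_t$. Moreover, $\Pi^*(\delta)=\min_{\lambda\in\Lambda}D(\lambda,\delta)$. If $\lambda^*$ is a minimizer, the prices $\hat p_t(\lambda^*,\delta_t)$ are optimal in hindsight and leave an inventory $x$ with $w(x)=\lambda^*\cdot x$.*

We call $\hat p_t(\lambda^*,\delta_t)-A^\top\lambda^*$ a *hindsight markup*.

**ASSUMPTION 2.** *Each coordinate of $\tilde d_t$ is jointly convex in $(p,\delta_t)$. For every path in $K$, all hindsight markups have positive coordinates.*

For one product with downward-sloping demand, the markup condition says that the hindsight plan sells a positive amount in each period. The convexity condition covers linear and logarithmic demand with additive shocks. It also covers $e^{a_t-b_tp+\delta_t}$, and $e^{a_t+\delta_t}p^{-b_t}$ with $b_t>1$. The latter needs positive salvage values for Assumption 1.

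Our bounds involve two constants. The first is the Euclidean diameter $L$ of $\Lambda$. For the second, let $P_t$ contain all prices $\hat p_t(\lambda,\delta_t)$ and all prices $\mu+A^\top\lambda$, where $\mu$ is a period-$t$ hindsight markup and $\lambda\in\Lambda$. This set is compact. Let $G>0$ bound the diameter of $\{A\tilde d_t(p,\delta_t):p\in P_t,\ \delta_t\in K_t\}$ for every $t$. Both constants describe a single period, and $O(\sqrt T)$ refers to instances in which they remain bounded.

### 2.2. Fixed-Markup Policies

Choose a *forecast* $m\in K$. Let $\lambda^*$ minimize $D(\cdot,m)$, and set $p_t^*=\hat p_t(\lambda^*,m_t)$. Define the markups, consumption targets and slopes

$$\mu_t=p_t^*-A^\top\lambda^*,\qquad y_t=A\tilde d_t(p_t^*,m_t),\qquad g_t=\nabla_\delta\pi_t(\lambda^*,m_t),\tag{5}$$

and the affine function

$$\ell_m(\delta)=\Pi^*(m)+\sum_tg_t\cdot(\delta_t-m_t).\tag{6}$$

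**DEFINITION 1.** *The fixed-markup policy with forecast $m$ and step $\eta$ starts from $\lambda_1=\lambda^*$ and sets*

$$p_t=\mu_t+A^\top\lambda_t,\qquad\lambda_{t+1}=\operatorname{Proj}_\Lambda\big(\lambda_t+\eta\,[A\tilde d_t(p_t,\delta_t)-y_t]\big).\tag{7}$$

The policy passes every change in the bid price on to customers in full. It does not re-optimize the price given the new bid price. With linear demand for one product, re-optimizing would pass on only half of the change. Rule (1) is the fixed-markup policy with forecast $0$ and markup $120$, and its projection is never active.

## 3. Policy Performance

### 3.1. A Guarantee for Every Path

**THEOREM 1.** *Under Assumptions 1 and 2, $\Pi^*\ge\ell_m$ on $K$ for every $m\in K$, and so $\Pi^*$ is convex. The fixed-markup policy with forecast $m$ satisfies, for every $\delta\in K$,*

$$\Pi\ \ge\ \ell_m(\delta)-\frac{L^2}{2\eta}-\frac{\eta G^2T}{2}.\tag{8}$$

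*For $\eta=L/(G\sqrt T)$, the right side equals $\ell_m(\delta)-LG\sqrt T$.*

We use this step throughout section 3. The reason for the result is that the markup revenue $\mu_t\cdot\tilde d_t(\mu_t+A^\top\lambda,\delta_t)$ is convex in $(\lambda,\delta_t)$. Movements of the bid price therefore cannot push it below its tangent plane. The rest of the revenue is the payoff of an online linear optimization problem, whose comparator is exactly the terminal inventory cost.

**COROLLARY 1 (MaxMin).** *Let Assumptions 1 and 2 hold, let $U$ be convex, and let $m$ minimize $\Pi^*$ over $U$. The fixed-markup policy with forecast $m$ earns at least $\Pi^*(m)-LG\sqrt T$ on every path in $U$. No firm can guarantee more than $\Pi^*(m)$, even if it sees the whole path in advance.*

### 3.2. Regret and Ratio

Now suppose that shocks are additive and $U$ is rectangular. Let $\nu=(\nu_1,\dots,\nu_T)$ be a sequence of probability distributions on $U_1,\dots,U_T$, with means $m(\nu)\in K$. Define

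$$H(\nu)=\min_{\lambda\in\Lambda}\Big\{\lambda\cdot C+\sum_t\mathbb E_{\nu_t}\pi_t(\lambda,\delta_t)\Big\},\qquad R(\gamma)=\max_\nu\ \{\gamma H(\nu)-\Pi^*(m(\nu))\}.\tag{9}$$

The maximum exists by weak compactness and continuity. Since $H$ is concave and $\Pi^*$ is convex, (9) is a convex program.

With additive shocks, $\pi_t(\lambda,\cdot)$ is a supremum of affine functions and is therefore convex. If $U_t$ is a polytope, we may thus restrict $\nu_t$ to its vertices. For one product with interval uncertainty, (9) has only $T$ variables.

**THEOREM 2.** *Let Assumptions 1 and 2 hold, with additive shocks and a rectangular set $U$. Fix $\gamma\in[0,1]$, and let $\nu^*$ attain $R(\gamma)$.*

*(i) The fixed-markup policy with forecast $m(\nu^*)$ has loss at most $R(\gamma)+LG\sqrt T$ on every path in $U$.*

*(ii) If the shocks are independent with distributions $\nu_t^*$, every policy has expected loss at least $R(\gamma)-LG\sqrt T$.*

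*In particular, $|V(\gamma)-R(\gamma)|\le LG\sqrt T$.*

**COROLLARY 2 (MaxMin Ratio).** *Under the conditions of Theorem 2, suppose that $\Pi^*\ge\Pi_0>0$ on $K$. Let $\gamma^*=\min_\nu\Pi^*(m(\nu))/H(\nu)$. The policy in Theorem 2(i) for $\gamma=\gamma^*$ guarantees the ratio $\gamma^*-LG\sqrt T/\Pi_0$. No policy guarantees more than $\gamma^*+LG\sqrt T/\Pi_0$.*

Consider one product with $A=1$, $d_t(p)=a_t-b_tp$ and $U_t=[-\Delta_t,\Delta_t]$, where $a_t>\Delta_t$. Here $\pi_t=(a_t+\delta_t-b_t\lambda)^2/(4b_t)$, so $H(\nu)-\Pi^*(m(\nu))=\sum_t\operatorname{Var}(\nu_t)/(4b_t)$. Provided that hindsight sales are positive, Theorem 2 gives

$$V(1)=\sum_{t=1}^T\frac{\Delta_t^2}{4b_t}+O(\sqrt T).\tag{10}$$

The leading term does not depend on the capacity, the salvage value or the overbooking fee.

In the example of section 2, we may take all $\nu_t$ equal, since averaging them preserves $H$ and does not increase $\Pi^*(m(\nu))$. Solving (9) gives the following values.

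| Objective | Worst-case mean shock | Limiting optimal value |
|---|---|---|
| MaxMin | $-15$ | revenue $15{,}000$ per period |
| MinMax Regret | $0$ | regret $112.5$ per period |
| MaxMin Ratio | $\approx-0.81$ | ratio $\approx0.9933$ |

All three forecasts give the same tangent plane, $16{,}800\,T+120\sum_t\delta_t$. Rule (1) is therefore asymptotically optimal for the three objectives at once.

### 3.3. Extensions

#### 3.3.1. Sampled Demand Paths.
Because $\ell_m$ is affine, its expectation depends only on the means of the shocks. The firm does not need to estimate any correlations.

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold with additive shocks, and let each $\hat p_t(\lambda,\cdot)$ be $M$-Lipschitz. Let $\delta$ have any joint distribution on $K$, with mean $m$. If the forecast is the average of $N$ independent copies of $\delta$, drawn independently of the current season, then*

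$$\mathbb E\,\Pi\ \ge\ \Pi^*(m)-LG\sqrt T-\frac M{2N}\sum_t\mathbb E\|\delta_t-m_t\|^2.$$

Under independent shocks, no policy earns more than $\Pi^*(m)$ in expectation (see Appendix C). The classical upper bound for independent demand is thus nearly attainable under every correlation structure. Moreover, when the per-period data are bounded, the number of samples needed for a given loss per period does not grow with $T$.

#### 3.3.2. Budgets of Uncertainty.
Suppose that $0\in U_t$, and let $B_t:U_t\to[0,1]$ be continuous with $B_t(0)=0$. Take $U=\{\delta\in\prod_tU_t:\sum_tB_t(\delta_t)\le\Gamma\}$. Let $R_\Gamma(\gamma)$ be the value of (9) with the added linear constraint $\sum_t\mathbb E_{\nu_t}B_t\le\Gamma$. Let $M'$ bound the oscillation of every $\pi_t(\lambda,\cdot)$ over $K_t$.

**PROPOSITION 2.** *Let Assumptions 1 and 2 hold with additive shocks, and suppose that $\rho=(1+\sqrt{T\log T})/\Gamma\le1$. Then*

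$$R_\Gamma(\gamma)-LG\sqrt T-2M'(\rho T+1)\ \le\ V(\gamma)\ \le\ R_\Gamma(\gamma)+LG\sqrt T,$$

*and a fixed-markup policy achieves the upper bound.*

For a budget proportional to $T$ and bounded $M'$, the error is $O(\sqrt{T\log T})$.

## 4. Sharp Guarantees

Theorem 2 leaves two questions. What is the true size of its error term, and is convexity needed? We answer both for the regret of one stationary product.

Let $n=k=A=1$, $\tilde d_t=d(p)+\delta_t$, $U=[-\Delta,\Delta]^T$ and $C=yT$, with $\Delta,y>0$. All data other than $T$ are fixed. For $|m|\le\Delta$, define

$$\psi(\lambda,m)=\pi(\lambda,m)+\lambda y,\qquad\varphi(\lambda,m)=\frac{\Delta+m}{2\Delta}\psi(\lambda,\Delta)+\frac{\Delta-m}{2\Delta}\psi(\lambda,-\Delta),$$

$$f(m)=\min_{\lambda\in\Lambda}\psi(\lambda,m),\qquad h(m)=\min_{\lambda\in\Lambda}\varphi(\lambda,m),\qquad r=\max_m\,\{h(m)-f(m)\}.$$

In this case (9) reduces to $R(1)=rT$. Let $m^*$ attain $r$, let $\lambda^*$ attain $f(m^*)$, and set $p^*=\hat p(\lambda^*,m^*)$ and $\mu=p^*-\lambda^*$. The next assumption replaces Assumption 2 and does not require convexity.

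**ASSUMPTION 3.** *Assumption 1 holds, and $d$ is twice continuously differentiable with $d'<0$. The second-order condition $2d'(p)+(p-\lambda)d''(p)<0$ holds at every $p=\hat p(\lambda,\delta_t)$. Inventory is binding, in the sense that $v<\lambda^*<o$.*

Linear demand, $a-b\log p$ and $a-p^2$ all satisfy this assumption for suitable parameters.

### 4.1. The Price of Correlation

Write $V_T=V(1)$. Let $W_T$ be the corresponding value when nature must use independent shocks and must announce their distributions:

$$W_T=\sup_{\nu_1\otimes\cdots\otimes\nu_T}\ \inf_{\text{policies}}\ \mathbb E[\Pi^*(\delta)-\Pi].$$

We call $V_T-W_T\ge0$ the *price of correlation*.

**THEOREM 3.** *In the stationary single-product model, let Assumption 3 hold. As $T\to\infty$, we have $W_T-rT=\Theta(\log T)$ and*

$$V_T-rT=\begin{cases}\Theta(\log T)&\text{if }d''>0\text{ on }[\mu+v,\mu+o],\\[2pt]\Theta(T^{1/3})&\text{if }d\text{ is linear},\\[2pt]\Theta(T)&\text{if }d''(p^*)<0.\end{cases}$$

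*The price of correlation is therefore $O(\log T)$, $\Theta(T^{1/3})$ and $\Theta(T)$, respectively.*

The three rates come from one trade-off. During the last $\tau$ periods, nature lets the mean shock drift as a martingale. This does not change the marginal distributions, but it costs the firm order $\sqrt\tau$ through inventory imbalance. It also lowers the hindsight revenue by order $\tau^2/T$. For linear demand, these effects balance at $\tau\asymp T^{2/3}$. With curvature, the drift has an additional effect of order $\tau$. That effect helps the firm if demand is convex and hurts it if demand is concave.

The upper bounds in the first two cases are attained by explicit policies, given in Appendix E.3. They keep the markup fixed and react more strongly to inventory as the season ends. The third case shows that Theorem 2 fails without convexity.

### 4.2. Two Consequences for Linear Demand

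**PROPOSITION 3.** *Let Assumption 3 hold with linear demand. There is a constant $c>0$ and, for each $T$, a distribution of mean-zero shocks under which every policy earns at most $\Pi^*(0)-c\sqrt T$ in expectation.*

Hence the order $\sqrt T$ in Theorem 1 cannot be improved. The experiments of Cohen et al. (2018) use prices that are affine in the cumulative shock:

$$p_t=s_{1,t}+s_{2,t}\sum_{j<t}\delta_j.\tag{11}$$

**PROPOSITION 4.** *Let Assumption 3 hold with linear demand. There is $c>0$ such that, for all large $T$, every policy of the form (11) has worst-case regret at least $(r+c)T$.*

No number of samples can close this gap. The difficulty is that (11) gives old and recent shocks equal weight. Rule (1) is also affine in the shocks, but it discounts them geometrically. An exponentially smoothed shock is therefore a natural feature to add to the sampling framework.

## 5. Conclusion

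Under convex demand and the regularity conditions above, a firm can guarantee any tangent plane of its hindsight revenue by fixing markups and adapting bid prices. For additive shocks in rectangular sets, this reduces the three closed-loop robust problems to convex programming, up to an error of order $\sqrt T$. For a stationary product with binding inventory, the curvature of demand determines the price of correlation, with the rate $T^{1/3}$ at the linear boundary.

We have not determined the regret and ratio for non-additive shocks or for general uncertainty sets. The sharp second-order rates for networks, and the leading constant for concave demand, also remain open.

## Notes

¹ All lower bounds on losses are proved by fixing a distribution of paths, so they also hold for randomized policies. As in Cohen et al. (2018), the demand model is used as specified, without truncation at zero.

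## Appendix A: Proof of Lemma 1

Write $z=(\lambda,\delta_t)$, and let $F(p,z)$ be the maximand in (4). For any $z,z'\in\Lambda\times K_t$,

$$F(\hat p_t(z),z')-F(\hat p_t(z),z)\le\pi_t(z')-\pi_t(z)\le F(\hat p_t(z'),z')-F(\hat p_t(z'),z).$$

Since $F$ is continuously differentiable and $\hat p_t$ is continuous, $\pi_t$ has the continuous gradient $\nabla_zF(\hat p_t(z),z)$. It is convex in $\lambda$ because it is a supremum of affine functions.

For all prices and all $\lambda\in\Lambda$, the definition of $w$ gives

$$\Pi(p,\delta)\le\lambda\cdot C+\sum_t(p_t-A^\top\lambda)\cdot\tilde d_t(p_t,\delta_t)\le D(\lambda,\delta).\tag{A.1}$$

If $\lambda^*$ minimizes $D(\cdot,\delta)$, the prices $\hat p_t(\lambda^*,\delta_t)$ leave the inventory $x=\nabla_\lambda D(\lambda^*,\delta)$. Optimality of $\lambda^*$ gives $(\lambda-\lambda^*)\cdot x\ge0$ on $\Lambda$, so $w(x)=\lambda^*\cdot x$. Both inequalities in (A.1) are then equalities. ∎

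We record one consequence. For $m,m'\in K$ and $s\downarrow0$,

$$\Pi^*(m+s(m'-m))\le D(\lambda^*,m+s(m'-m))=\Pi^*(m)+s\,[\ell_m(m')-\Pi^*(m)]+o(s),\tag{A.2}$$

where $\lambda^*$ is the minimizer used to define $\ell_m$.

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** The first-order condition for $p_t^*$ is $(\partial_p\tilde d_t)^\top\mu_t=-\tilde d_t$ at $(p_t^*,m_t)$. Since $\mu_t>0$, the function

$$(\lambda,\delta_t)\mapsto\mu_t\cdot\tilde d_t(\mu_t+A^\top\lambda,\delta_t)$$

is convex on $\Lambda\times K_t$. At $(\lambda^*,m_t)$, its value is $\pi_t(\lambda^*,m_t)$ and its gradient is $(-y_t,g_t)$. Therefore

$$\mu_t\cdot\tilde d_t(\mu_t+A^\top\lambda,\delta_t)\ge\pi_t(\lambda^*,m_t)-(\lambda-\lambda^*)\cdot y_t+g_t\cdot(\delta_t-m_t).\tag{B.1}$$

Let $x^*=C-\sum_ty_t$, so that $w(x^*)=\lambda^*\cdot x^*$ by Lemma 1. The left side of (B.1) is at most $\pi_t(\lambda,\delta_t)$. Summing over $t$ gives

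$$D(\lambda,\delta)\ge\ell_m(\delta)+(\lambda-\lambda^*)\cdot x^*\ge\ell_m(\delta).$$

Thus $\Pi^*\ge\ell_m$, with equality at $m$. It follows that $\Pi^*=\max_m\ell_m$ is convex.

Now run the policy, and let $e_t=A\tilde d_t(p_t,\delta_t)-y_t$. Then $\|e_t\|\le G$. The revenue in period $t$ is $\mu_t\cdot\tilde d_t(p_t,\delta_t)+\lambda_t\cdot(y_t+e_t)$. By (B.1), it is at least

$$\pi_t(\lambda^*,m_t)+\lambda^*\cdot y_t+g_t\cdot(\delta_t-m_t)+\lambda_t\cdot e_t.$$

The terminal value satisfies

$$w\Big(x^*-\sum_te_t\Big)\ge\lambda^*\cdot x^*-\max_{\lambda\in\Lambda}\lambda\cdot\sum_te_t.$$

Adding these bounds yields

$$\Pi\ge\ell_m(\delta)-\max_{\lambda\in\Lambda}\sum_t(\lambda-\lambda_t)\cdot e_t.$$

Projection is nonexpansive, so for every $\lambda\in\Lambda$,

$$2\eta(\lambda-\lambda_t)\cdot e_t\le\|\lambda_t-\lambda\|^2-\|\lambda_{t+1}-\lambda\|^2+\eta^2G^2.$$

Summing over $t$ proves (8). ∎

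**Corollary 1.** For $\delta\in U$, the segment from $m$ to $\delta$ lies in $U$, so $\Pi^*\ge\Pi^*(m)$ along it. By (A.2), $\ell_m(\delta)\ge\Pi^*(m)$, and Theorem 1 gives the guarantee. On the path $m$, no prices earn more than $\Pi^*(m)$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

**Part (i).** Let $m=m(\nu^*)$ and fix $\delta\in U$. Let $\nu^\delta$ be the sequence of point masses at $\delta_1,\dots,\delta_T$, so that $H(\nu^\delta)=\Pi^*(\delta)$. Compare $\nu^*$ with $(1-s)\nu^*+s\nu^\delta$ in (9). Optimality of $\nu^*$, concavity of $H$ and (A.2) give

$$0\ge s\gamma\,[\Pi^*(\delta)-H(\nu^*)]-s\,[\ell_m(\delta)-\Pi^*(m)]-o(s).$$

Dividing by $s$ and letting $s\downarrow0$, we obtain

$$\gamma\Pi^*(\delta)-\ell_m(\delta)\le\gamma H(\nu^*)-\Pi^*(m)=R(\gamma).$$

Theorem 1 completes the proof.

**Part (ii).** Let the shocks be independent, with any distributions $\nu_t$ and means $m_t$. Let $\lambda^*$ minimize $D(\cdot,m)$. Given the past, the expectation of $(p_t-A^\top\lambda^*)\cdot(d_t(p_t)+\delta_t)$ is at most $\pi_t(\lambda^*,m_t)$. By (A.1), every policy satisfies

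$$\mathbb E\,\Pi\le\Pi^*(m).\tag{C.1}$$

Next, let $\lambda^\circ$ minimize $\mathbb E D(\cdot,\delta)$, and put $Z=\nabla_\lambda D(\lambda^\circ,\delta)-\mathbb E\nabla_\lambda D(\lambda^\circ,\delta)$. For $\lambda\in\Lambda$, optimality gives $(\lambda-\lambda^\circ)\cdot\mathbb E\nabla_\lambda D(\lambda^\circ,\delta)\ge0$. Convexity in $\lambda$ then gives

$$D(\lambda,\delta)\ge D(\lambda^\circ,\delta)-L\|Z\|.$$

The vector $Z$ is a sum of $T$ independent centered vectors, each of norm at most $G$. Hence $\mathbb E\|Z\|\le G\sqrt T$, and

$$\mathbb E\,\Pi^*(\delta)\ge H(\nu)-LG\sqrt T.\tag{C.2}$$

Apply (C.1) and (C.2) to $\nu^*$. ∎

**Corollary 2.** Jensen's inequality gives $H(\nu)\ge\Pi^*(m(\nu))>0$. Thus $\gamma^*\in(0,1]$ and $R(\gamma^*)=0$. By part (i), the stated policy has $\Pi\ge\gamma^*\Pi^*-LG\sqrt T$ on every path. By part (ii), every policy has $\inf_\delta(\Pi-\gamma^*\Pi^*)\le LG\sqrt T$. Divide by $\Pi^*\ge\Pi_0$. ∎

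## Appendix D: Proofs of Propositions 1 and 2

**Proposition 1.** Let $\hat m$ be the sample average and $\hat\lambda$ its bid price. By Lemma 1, $D(\hat\lambda,\cdot)$ has an $M$-Lipschitz gradient. Therefore

$$\Pi^*(m)\le D(\hat\lambda,m)\le\ell_{\hat m}(m)+\tfrac M2\|m-\hat m\|^2.$$

By Theorem 1, $\mathbb E[\Pi\mid\hat m]\ge\ell_{\hat m}(m)-LG\sqrt T$. Finally, $\mathbb E\|m-\hat m\|^2=N^{-1}\sum_t\mathbb E\|\delta_t-m_t\|^2$. ∎

**Proposition 2.** The constrained set of sequences $\nu$ is convex and contains $\nu^\delta$ for every $\delta\in U$. The proof of Theorem 2(i) therefore gives the upper bound.

For the lower bound, let $\nu^*$ be optimal, with means $m$ and associated bid price $\lambda^*$. Draw $\delta'_t$ independently, from $\nu_t^*$ with probability $1-\rho$ and equal to $0$ otherwise. Set $\delta_t=\delta_t'$ if $\sum_{j<t}B_j(\delta'_j)\le\Gamma-1$, and $\delta_t=0$ otherwise. Then $\delta\in U$.

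Let $E$ be the event $\sum_tB_t(\delta_t')>\Gamma-1$. This sum has mean at most $(1-\rho)\Gamma$, so Hoeffding's inequality gives $\mathbb P(E)\le T^{-2}$. Outside $E$, we have $\delta=\delta'$. Mixing with $0$ lowers $H$ by at most $\rho M'T$. Hence (C.2) gives

$$\mathbb E\,\Pi^*(\delta)\ge H(\nu^*)-LG\sqrt T-M'(\rho T+1).$$

Given $\delta'_1,\dots,\delta'_{t-1}$, the mean of $\delta_t$ is $(1-\rho)m_t$, except on a subset of $E$ where it is $0$. By convexity, $\pi_t(\lambda^*,(1-\rho)m_t)\le\pi_t(\lambda^*,m_t)+\rho M'$. The argument for (C.1) now gives $\mathbb E\,\Pi\le\Pi^*(m)+M'(\rho T+1)$. Combining the two bounds proves the claim. ∎

## Appendix E: Proof of Theorem 3

Constants in this appendix are positive and do not depend on $T$.

### E.1. Preliminaries

At $p=\hat p(\lambda,\delta)$, let $\kappa=-2d'(p)-(p-\lambda)d''(p)>0$. The first-order condition is $d(p)+\delta+(p-\lambda)d'(p)=0$. Implicit differentiation and Lemma 1 show that $\pi$ is twice continuously differentiable, with

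$$\pi_{\lambda\lambda}=\frac{d'(p)^2}\kappa,\qquad\pi_{\lambda\delta}=-\frac{d'(p)}\kappa-1,\qquad\pi_{\delta\delta}=\frac1\kappa.\tag{E.1}$$

By compactness, $0<\underline\pi\le\pi_{\lambda\lambda}\le\bar\pi$ for some constants $\underline\pi$ and $\bar\pi$.

Since $\pi_{\delta\delta}>0$, we have $h>f$ on $(-\Delta,\Delta)$, while $h=f$ at the endpoints. Hence $|m^*|<\Delta$. Put $b=-d'(p^*)$. Because $\lambda^*$ is interior,

$$d(p^*)+m^*=y,\qquad\mu=y/b>0,\qquad f(m^*)=p^*y.$$

Let $\bar\delta$ be the average shock along a path. Convexity of $\psi(\lambda,\cdot)$ gives

$$Tf(\bar\delta)\le\Pi^*(\delta)\le Th(\bar\delta),\tag{E.2}$$

with equality on the right when every $\delta_t=\pm\Delta$.

The function $h$ is concave, as a minimum of affine functions. We claim that, for some real number $h_1$ and some constant $c_1$,

$$h_1(m-m^*)-c_1(m-m^*)^2\le h(m)-h(m^*)\le\mu(m-m^*).\tag{E.3}$$

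For the right inequality, note that

$$h(m)\le r+\psi(\lambda^*,m)=h(m^*)+\mu(m-m^*)+o(|m-m^*|),$$

and use concavity. For the left inequality, write $\varphi(\lambda,m)=\varphi(\lambda,m^*)+(m-m^*)\varphi_m(\lambda)$, where the slope $\varphi_m$ is Lipschitz in $\lambda$. If $\lambda^\circ$ minimizes $\varphi(\cdot,m^*)$, then

$$\varphi(\lambda,m^*)\ge h(m^*)+\tfrac12\underline\pi(\lambda-\lambda^\circ)^2.$$

Completing the square in $|\lambda-\lambda^\circ|$ proves the left inequality with $h_1=\varphi_m(\lambda^\circ)$.

### E.2. Lower Bounds

Choose $\rho,\omega>0$ so that $\lambda^*\pm2\rho\in\Lambda$, and so that $\Delta^2-m^2\ge\omega$ whenever $|m-m^*|\le2b\rho$. Fix $\theta\in\{0,1\}$ and $\tau\le T$. Fix steps $s_t\ge0$ that vanish for $t\le T-\tau$ and satisfy

$$2\Delta s_t\le\rho,\qquad\Delta^2\sum_ts_t^2\le\rho^2/2.$$

Start with $\xi_1=0$. In period $t$, draw $\delta_t\in\{-\Delta,\Delta\}$ with conditional mean $m_t=m^*+\theta b\xi_t$, and set

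$$\xi_{t+1}=\xi_t+s_t(\delta_t-m_t)\mathbf 1\{|\xi_t|\le\rho\}.$$

Then $\xi_t$ is a martingale and $|\xi_t|\le2\rho$. Also $\mathbb E\xi_t^2\le\Delta^2\sum_{j<t}s_j^2\le\rho^2/2$, so $\mathbb P(|\xi_t|\le\rho)\ge1/2$. Every $\delta_t$ has mean $m^*$. When $\theta=0$, the shocks are independent.

*The firm's revenue.* Let $\lambda_t=\lambda^*+\xi_t$, and apply the first inequality of (A.1) with $\lambda=\lambda_{T+1}$. By the martingale property, the conditional expectation of $(p_t-\lambda_{T+1})(d(p_t)+\delta_t)$ given $\delta_1,\dots,\delta_{t-1}$ is

$$(p_t-\lambda_t)(d(p_t)+m_t)-s_t(\Delta^2-m_t^2)\mathbf 1\{|\xi_t|\le\rho\}.$$

The first term is at most $\pi(\lambda_t,m_t)$. Define $\chi(\xi)=\psi(\lambda^*+\xi,m^*+\theta b\xi)$. Every policy then satisfies

$$\mathbb E\,\Pi\le\sum_t\mathbb E\chi(\xi_t)-\frac\omega2\sum_ts_t.\tag{E.4}$$

*The hindsight revenue.* We have $T(\bar\delta-m^*)=\sum_t(\delta_t-m_t)+\theta b\sum_t\xi_t$. This has mean zero and second moment at most $2T\Delta^2+8\theta b^2\rho^2\tau^2$. By (E.2) and (E.3),

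$$\mathbb E\,\Pi^*\ge Th(m^*)-O(1)-c_2\theta\tau^2/T.$$

Since $\chi(0)=f(m^*)$, every policy satisfies

$$\mathbb E[\Pi^*-\Pi]-rT\ \ge\ \frac\omega2\sum_ts_t-\sum_t\mathbb E[\chi(\xi_t)-\chi(0)]-c_2\theta\frac{\tau^2}T-O(1).\tag{E.5}$$

We apply (E.5) three times.

*Independent shocks.* Take $\theta=0$, $\tau=T$ and $s_t=\epsilon/(T-t+1)$, with $\epsilon\le\rho/(2\Delta)$. These steps are admissible because $\sum_jj^{-2}<2$. Let $\mathcal H_T=\sum_{j\le T}1/j$. Then $\sum_ts_t=\epsilon\mathcal H_T$ and

$$\sum_t\mathbb E\xi_t^2\le\Delta^2\sum_j(T-j)s_j^2\le\Delta^2\epsilon^2\mathcal H_T.$$

Since $\chi''\le\bar\pi$ and $\mathbb E\xi_t=0$, the right side of (E.5) is at least $\frac12(\omega\epsilon-\bar\pi\Delta^2\epsilon^2)\mathcal H_T-O(1)$. A small fixed $\epsilon$ gives $V_T\ge W_T\ge rT+\Omega(\log T)$.

*Linear demand.* Take $\theta=1$ and $s_t=\rho/(2\Delta\sqrt\tau)$ in the last $\tau$ periods. Here $\pi(\lambda,m)$ depends only on $m-b\lambda$, so $\chi$ is affine and the second sum in (E.5) vanishes. The remaining terms are

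$$\frac{\omega\rho}{4\Delta}\sqrt\tau-c_2\frac{\tau^2}T-O(1).$$

Taking $\tau=\lfloor\epsilon T^{2/3}\rfloor$ with $\epsilon$ small gives $V_T\ge rT+\Omega(T^{1/3})$.

*Negative curvature.* Use $\theta=1$ and the same form of steps. At $(\lambda^*,m^*)$ we have $\kappa=2b-\mu d''(p^*)$. By (E.1),

$$\chi''(0)=\frac{4b^2}\kappa-2b=\frac{2b\mu\,d''(p^*)}\kappa<0.$$

Choose $\rho$ small enough that $\chi''\le-2c_3$ on $[-2\rho,2\rho]$. Then $\mathbb E[\chi(\xi_t)-\chi(0)]\le-c_3\mathbb E\xi_t^2$. Moreover, $\mathbb E\xi_t^2\ge\frac\omega2\sum_{j<t}s_j^2$, so

$$\sum_t\mathbb E\xi_t^2\ge\frac{\omega\rho^2(\tau-1)}{16\Delta^2}.$$

The right side of (E.5) is thus at least $c_4\tau-c_2\tau^2/T-O(1)$. Taking $\tau=\lfloor\epsilon T\rfloor$ with $\epsilon$ small gives $V_T\ge rT+\Omega(T)$.

### E.3. Upper Bounds

Any constant price has regret $O(T)$, which settles the case of negative curvature.

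*Independent shocks.* Let the shocks have means $m_t$, with average $\bar m$. Define

$$F_t(x)=\min_{\lambda\in\Lambda}\Big\{\lambda x+\sum_{j\ge t}\pi(\lambda,m_j)\Big\},\qquad F_{T+1}=w.$$

For $t\le T$, strong convexity in $\lambda$ implies that $F_t'$ is Lipschitz with constant $1/(\underline\pi(T-t+1))$.

With inventory $x$ in period $t$, take the minimizer $\lambda$ in $F_t(x)$ and charge $p=\hat p(\lambda,m_t)$. Let $z=d(p)+m_t$. The same $\lambda$ satisfies the optimality condition for $F_{t+1}(x-z)$, so $F_t(x)=pz+F_{t+1}(x-z)$. The centered shock lowers the expectation of $F_{t+1}$ by at most $\Delta^2/(2\underline\pi(T-t))$ for $t<T$, and by $O(1)$ for $t=T$. Therefore

$$\mathbb E\,\Pi\ge\Pi^*(m)-O(\log T)\ge Tf(\bar m)-O(\log T).$$

By (E.2) and concavity, $\mathbb E\,\Pi^*\le Th(\bar m)$. Hence $W_T\le rT+O(\log T)$.

The two remaining cases use a standard bound for following the regularized leader (see Shalev-Shwartz 2012). We state it for increasing gains.

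**LEMMA 2.** *Let $\Xi$ be a compact interval containing $0$, and let $0<\alpha_1\le\dots\le\alpha_T$. Set $J_1=0$, $u_t=\operatorname{Proj}_\Xi(\alpha_tJ_t)$ and $J_{t+1}=J_t+z_t$, for any real numbers $z_t$. Then*

$$\max_{u\in\Xi}\Big\{uJ_{T+1}-\frac{u^2}{2\alpha_T}\Big\}\le\sum_tu_tz_t+\frac12\sum_t\alpha_tz_t^2+\frac12\sum_{t\ge2}\Big(\frac1{\alpha_{t-1}}-\frac1{\alpha_t}\Big)u_t^2.$$

*Proof.* Let $\Phi_t(J)=\max_{u\in\Xi}\{uJ-u^2/(2\alpha_t)\}$. Its derivative $\operatorname{Proj}_\Xi(\alpha_tJ)$ is $\alpha_t$-Lipschitz, so

$$\Phi_t(J_{t+1})\le\Phi_t(J_t)+u_tz_t+\tfrac12\alpha_tz_t^2.$$

Since $u_t$ attains $\Phi_t(J_t)$, we also have $\Phi_t(J_t)\le\Phi_{t-1}(J_t)+\frac12(\alpha_{t-1}^{-1}-\alpha_t^{-1})u_t^2$. Sum these inequalities and use $\Phi_1(0)=0$. ∎

Write prices as $p_t=p^*+u_t$. Let $e_t=d(p_t)+\delta_t-y$, $I=\sum_te_t$ and $\Xi_0=\Lambda-\lambda^*$. Let $\ell(\delta)=Tf(m^*)+\mu\sum_t(\delta_t-m^*)$. Expanding (2) and using $\mu b=y$ gives the identity

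$$\Pi=\ell(\delta)+\mu\sum_t[d(p^*+u_t)-d(p^*)+bu_t]+\sum_tu_te_t-\max_{u\in\Xi_0}uI.\tag{E.6}$$

By (E.2) and (E.3), $\Pi^*(\delta)\le\ell(\delta)+rT$.

*Positive curvature.* There is a constant $c_5$ such that $\mu[d(p^*+u)-d(p^*)+bu]\ge c_5u^2$ on $\Xi_0$. Choose $u_t$ as in Lemma 2, with

$$\Xi=\Xi_0,\qquad z_t=e_t,\qquad\alpha_t=\frac1{2c_5(T-t+1)}.$$

The $e_t$ are bounded, so the lemma gives

$$\max_{u\in\Xi_0}uI\le\sum_tu_te_t+c_5\sum_tu_t^2+O(\log T).$$

By (E.6), $\Pi\ge\ell(\delta)-O(\log T)$. Hence $V_T\le rT+O(\log T)$.

*Linear demand.* Here $h(m)-f(m)=(\Delta^2-m^2)/(4b)$, so $m^*=0$ and $r=\Delta^2/(4b)$. Direct substitution gives

$$D(\lambda^*+\xi,\delta)=\ell(\delta)+\frac1{4b}\sum_t(\delta_t-b\xi)^2.\tag{E.7}$$

Let $S=\sum_t\delta_t$, $c_0=\min\{\lambda^*-v,o-\lambda^*\}$ and $\vartheta=\min\{1,bc_0/\Delta\}$. The choice $\xi=\vartheta S/(bT)$ is feasible and yields

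$$\Pi^*(\delta)\le\ell(\delta)+rT-\frac{\vartheta S^2}{4bT}.\tag{E.8}$$

The policy will use the last term to pay for a bias in its sales targets. Let $\Xi$ be $\Xi_0$ enlarged by $\mu/2$ at both ends, so that all prices $p^*+u$ with $u\in\Xi$ are positive. Set

$$\bar u=\max_{u\in\Xi}|u|,\qquad\bar e=\Delta+b\bar u,\qquad\epsilon=\min\Big\{\frac{\vartheta b}4,\frac{\mu b^2}{2\bar e}\Big\}.$$

Choose $u_t$ as in Lemma 2, with

$$\beta_t=\frac\epsilon T\Big[(T-t)u_t-\sum_{j<t}u_j\Big],\qquad z_t=e_t-\beta_t,\qquad\frac1{\alpha_t}=T^{1/3}+\frac\epsilon T(T-t)(T-t-1).$$

This is a valid policy, because $u_t$ depends only on earlier periods. The biases satisfy $\sum_t\beta_t=0$, so $J_{T+1}=I$. Also $|z_t|\le\bar e+\epsilon\bar u$ and

$$\frac12\Big(\frac1{\alpha_{t-1}}-\frac1{\alpha_t}\Big)=\frac{\epsilon(T-t)}T,\qquad\sum_t\alpha_t\le2T^{-1/3}+\int_0^\infty\frac{dx}{T^{1/3}+\epsilon x^2/T}=O(T^{1/3}).$$

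Let $Q=\sum_tu_t$. Since $\sum_tu_t\sum_{j<t}u_j\le Q^2/2$, Lemma 2 gives

$$\sum_tu_te_t\ \ge\ \sum_tu_tz_t+\frac\epsilon T\sum_t(T-t)u_t^2-\frac{\epsilon Q^2}{2T}\ \ge\ \max_{u\in\Xi}uI-\frac{\epsilon Q^2}{2T}-O(T^{1/3}).$$

Now $\max_\Xi uI=\max_{\Xi_0}uI+\mu|I|/2$. Moreover, $bQ=S-I$ and $|I|\le\bar eT$, so

$$\frac{\epsilon Q^2}{2T}\le\frac{\epsilon(S^2+I^2)}{b^2T}\le\frac{\vartheta S^2}{4bT}+\frac{\mu|I|}2.$$

The bracket in (E.6) vanishes for linear demand. Therefore

$$\Pi\ge\ell(\delta)-\frac{\vartheta S^2}{4bT}-O(T^{1/3}).$$

Together with (E.8), this gives $V_T\le rT+O(T^{1/3})$ and completes the proof of Theorem 3. ∎

## Appendix F: Proofs of Propositions 3 and 4

**Proposition 3.** Use the construction for linear demand in Appendix E.2, with $\tau=T$. Each shock has mean $m^*=0$, and $\chi$ is affine. By (E.4), $\mathbb E\,\Pi\le Tf(0)-\omega\rho\sqrt T/(4\Delta)$. Finally, $Tf(0)=\Pi^*(0)$. ∎

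**Proposition 4.** We use the notation of Appendix E.3 and consider paths in $\{-\Delta,\Delta\}^T$. Minimizing (E.7) over all real $\xi$ gives $\Pi^*\ge\ell+rT-S^2/(4bT)$. By (E.6),

$$\Pi^*-\Pi-rT\ge\sum_t(bu_t^2-u_t\delta_t)+c_0\Big|S-b\sum_tu_t\Big|-\frac{S^2}{4bT}.\tag{F.1}$$

Under (11), $u_t$ equals a constant plus $s_{2,t}\sum_{j<t}\delta_j$. The average of the right side of (F.1) over $\delta$ and $-\delta$ is at least its value with these constants removed. Call that value $X(\delta)$. It suffices to show that $\max_\delta X(\delta)\ge cT$ for all large $T$.

If $\max_\delta X(\delta)>rT$, we are done. Otherwise, evaluate $X$ on the path $\delta_t\equiv\Delta$, and use $bu^2-u\Delta\ge bu^2/2-\Delta^2/(2b)$. This gives

$$\sum_tb^2s_{2,t}^2(t-1)^2\le2T.$$

Let $\tau=\lfloor T/16\rfloor$ and $q_j=b\sum_{t>j}s_{2,t}$. For $j>T-\tau$, the Cauchy–Schwarz inequality gives

$$|q_j|\le\frac{\sqrt{2T\tau}}{15T/16}<\frac12.$$

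Now draw independent shocks in $\{-\Delta,\Delta\}$, with mean $0$ up to period $T-\tau$ and mean $\zeta=\min\{\Delta,bc_0/2\}$ afterwards. We bound the three terms of $X$ in expectation. First, $\mathbb E(bu_t^2-u_t\delta_t)$ is nonnegative in the early periods and at least $-\zeta^2/(4b)$ in the last $\tau$ periods. Second, $S-b\sum_tu_t=\sum_j(1-q_j)\delta_j$ has mean at least $\tau\zeta/2$. Third, $\mathbb ES^2\le T\Delta^2+\tau^2\zeta^2$. Therefore

$$\mathbb EX\ge\frac{c_0\tau\zeta}2-\frac{\tau\zeta^2}{2b}-\frac{\Delta^2}{4b}\ge\frac{c_0\tau\zeta}4-\frac{\Delta^2}{4b},$$

which is of order $T$. ∎
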